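\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.6em}{0.6em}\medskip}

\title{\bf A Short Convergence Proof for a Factorization Method for Internet Traffic Tensor Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The TCTF2R algorithm of Ling, Yu, Qi and Xu estimates missing internet traffic data by a regularized t-product factorization. Its convergence theorem says that, under a step-size condition and a bounded level set condition, the accumulation points of the iterates are stationary. In this paper, we derive that theorem from one descent inequality, obtained by applying the Pythagorean theorem to a weighted residual. The proof uses only a weaker form of the step-size condition, and it also shows that the iterates are bounded and the gradients are square summable. It does not use the level set condition, which cannot hold because of the scaling invariance of the model. The same inequality covers every constant relaxation parameter in $(0,2)$, with no assumption on the iterates.
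\end{abstract}

\section{Introduction}\label{Intro}
Traffic measurements in a network are indexed by time of day, day and origin-destination pair, so they form a third order tensor. Usually only part of this tensor is observed. A common way of estimating the rest is to fit a low-rank factorization, updating the two factors and the missing entries in turn. The resulting problems are nonconvex, and the basic theoretical question is whether the iterates accumulate only at stationary points.

For matrices, Wen, Yin and Zhang \cite{WYZ12} studied this question for the model
\begin{equation}\label{LMaFit}
\min_{X,Y,W}~\tfrac12\|XY-W\|_F^2\quad\text{s.t.}\quad P_\Omega(W)=P_\Omega(G),
\end{equation}
where $P_\Omega(G)$ is the observed data. Xu, Hao, Yin and Su \cite{XHYS15} extended their analysis to the unfoldings of a tensor. For the t-product of Kilmer and Martin \cite{KM11}, corresponding results were given by Zhou et al.\ \cite{ZLLZ18} and by Yu and Zhang \cite{YZ22}. In these methods, the factor updates come from exact solutions of least squares problems. Yu, Zhang and Huang \cite{YZH20} analyzed a different scheme, which penalizes the norms of the factors and adds proximal terms. For relaxed factor updates, Oseledets, Rakhuba and Uschmajew \cite{ORU21} proved local linear convergence near suitably nondegenerate critical points of full rank.

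Ling, Yu, Qi and Xu \cite{LYQX20} added temporal regularization to the t-product version of (\ref{LMaFit}) and introduced the TCTF2R algorithm. It moves the factors along preconditioned gradients with variable step-sizes, so the results above do not cover it. Their main theorem \cite[Theorem 4.15]{LYQX20} asserts that accumulation points are stationary. The proof adapts the block gradient analysis of Beck and Tetruashvili \cite{BT13}, and is prepared by four lemmas, seven propositions and a preliminary theorem. It estimates the search directions through singular value decompositions and eigenvalue inequalities, applies the descent lemma, and then compares gradients at different points by means of a Lipschitz constant on a level set. We know of no other proof. (We refer throughout to the arXiv version \cite{LYQX20}, and have not been able to consult the authors' journal article \cite{LYQX21}.)

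In this paper, we replace that chain by one proposition. First, after completing a square, each factor update subtracts from the residual a multiple of an orthogonal projection of it, so the decrease of the objective is known exactly. Second, the update of the second factor controls the corresponding gradient at the \emph{end} of the iteration directly, whereas \cite{LYQX20} transfers this information back to the beginning. Thus we never have to estimate how far the factors move, and we need no Lipschitz constant or level set. Both ideas have precedents. The description of exact least squares steps by projections is used in \cite{WYZ12} and \cite[Lemma 4.2]{XHYS15}, and the factor $t(2-t)$ below is the classical one from successive over-relaxation. Obtaining optimality in one block from the preceding step, and in another from the following step, is a device from the theory of exact block minimization \cite{GS00,T01}. Our contribution is to combine them into a quantitative estimate for the weighted, inexact steps of TCTF2R, and to show that the step-size condition of \cite{LYQX20} supplies what this estimate needs. No result of these papers is used in the proof.

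Section \ref{Prelim} fixes the notation, and Section \ref{Model} recalls the model and completes the square. Section \ref{Alg} contains the algorithm, the hypotheses of \cite{LYQX20} and the new proof, followed by a supplement on constant relaxation parameters. Section \ref{Concl} concludes.

\section{Notation and preliminaries}\label{Prelim}
\subsection{Notations}
We write $[m]=\{1,\ldots,m\}$. For a complex matrix $A$, the symbols $A^*$, $A^+$, $\|A\|$ and $\|A\|_2$ denote the conjugate transpose, the Moore--Penrose inverse, the Frobenius norm and the spectral norm. If $A\neq0$, then $\sigma(A)$ is its smallest positive singular value, so $\sigma(A)\le\|A\|_2$. Gradients are taken with respect to the real inner product ${\rm Re}\,{\rm tr}(A^*C)$.

Recall that $A(A^*A)^+A^*$ is the orthogonal projector onto the column space of $A$. For an orthogonal projector $\Pi$ and a real number $t$, the Pythagorean theorem applied to $E-t\Pi E=(I-\Pi)E+(1-t)\Pi E$ gives
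\begin{equation}\label{Pyth}
\|E-t\Pi E\|^2=\|E\|^2-t(2-t)\|\Pi E\|^2 .
\end{equation}
The same holds with $E\Pi$ in place of $\Pi E$. Note that $0\le t(2-t)\le1$ for $t\in[0,2]$.

\subsection{t-product of tensors}
Let $\mathcal A$ be a third order tensor with frontal slices $A_1,\ldots,A_{m_3}$, and let $\omega=e^{2\pi{\bf i}/m_3}$. The Fourier slices of $\mathcal A$ and Parseval's identity are
$$
\tilde A_k=\sum_{s=1}^{m_3}\omega^{(k-1)(s-1)}A_s\quad(k\in[m_3]),\qquad
\sum_{k=1}^{m_3}\|\tilde A_k\|^2=m_3\sum_{k=1}^{m_3}\|A_k\|^2 .
$$
The tensor is real exactly when these slices are conjugate symmetric, meaning that $\tilde A_1$ is real and $\tilde A_{m_3-k+2}$ is the complex conjugate of $\tilde A_k$ for $k\ge2$. The t-product $\mathcal Z=\mathcal X*\mathcal Y$ is the tensor determined by $\tilde Z_k=\tilde X_k\tilde Y_k$ for all $k$ \cite{KM11}.

\section{The tensor completion model and its reformulation}\label{Model}
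\subsection{Model}
Let $\mathcal G\in\mathbb R^{m_1\times m_2\times m_3}$ be observed on the index set $\Omega$, and let $P_\Omega$ set all entries outside $\Omega$ to zero. Let $\mu,\rho_1,\rho_2>0$, and let $H$ and $K$ be real matrices with $m_1$ and $m_2$ columns, respectively. In \cite{LYQX20} they are first-difference matrices, but our theorems do not need this. The unknowns are $\mathcal X\in\mathbb R^{m_1\times r\times m_3}$, $\mathcal Y\in\mathbb R^{r\times m_2\times m_3}$ and $\mathcal W\in\mathbb R^{m_1\times m_2\times m_3}$. With $\mathcal Z=\mathcal X*\mathcal Y$, the model of \cite{LYQX20} is
\begin{equation}\label{Problem}
\begin{array}{rl}
\min&\displaystyle f_0(\mathcal X,\mathcal Y,\mathcal W)=\frac12\sum_{k=1}^{m_3}\Big(\|Z_k-W_k\|^2+\rho_1\|HZ_k\|^2+\rho_2\|W_kK^\top\|^2+\mu\|W_k\|^2\Big)\\[3mm]
\text{s.t.}&P_\Omega(\mathcal W)=P_\Omega(\mathcal G).
\end{array}
\end{equation}
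For complex matrices $X,Y,W$, put
$$
h(X,Y,W)=\tfrac12\big(\|XY-W\|^2+\rho_1\|HXY\|^2\big).
$$
By Parseval's identity, $m_3f_0$ is $\sum_kh(\tilde X_k,\tilde Y_k,\tilde W_k)$ plus a function of $\mathcal W$ alone. The gradient of $f_0$ in $W_k$ is $W_kK_{\mu\rho_2}-Z_k$, where $K_{\mu\rho_2}=(1+\mu)I+\rho_2K^\top K$. Hence $(\mathcal X,\mathcal Y,\mathcal W)$ is a \emph{stationary point} of (\ref{Problem}) when
\begin{gather}
\nabla_Xh(\tilde X_k,\tilde Y_k,\tilde W_k)=0,\qquad\nabla_Yh(\tilde X_k,\tilde Y_k,\tilde W_k)=0\qquad(k\in[m_3]),\label{KKTXY}\\
(W_kK_{\mu\rho_2}-Z_k)_{ij}=0\quad\text{for }(i,j,k)\notin\Omega,\qquad P_\Omega(\mathcal W)=P_\Omega(\mathcal G).\label{KKTW}
\end{gather}

\subsection{Reformulation by a weighted residual}
Let $H_{\rho_1}=I+\rho_1H^\top H$, let $B=H_{\rho_1}^{1/2}\succeq I$, and define the residual
$$
E=E(X,Y,W)=BXY-B^{-1}W .
$$
Expanding the square gives $2h=\|E\|^2+\|W\|^2-\|B^{-1}W\|^2$. Therefore
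\begin{equation}\label{Square}
2m_3f_0(\mathcal X,\mathcal Y,\mathcal W)=\sum_{k=1}^{m_3}\|E(\tilde X_k,\tilde Y_k,\tilde W_k)\|^2+\text{a function of $\mathcal W$ alone}.
\end{equation}
We attach to $X$ and $Y$ the orthogonal projectors
$$
P=Y^*(YY^*)^+Y,\qquad Q=BX(X^*H_{\rho_1}X)^+(BX)^* .
$$
Since $PY^*=Y^*$ and $QBX=BX$, the gradients of $h$ are
\begin{equation}\label{Grad}
\nabla_Xh=BEY^*=B(EP)Y^*,\qquad\nabla_Yh=(BX)^*E=(BX)^*(QE).
\end{equation}

For fixed factors, $f_0$ is a quadratic function of $\mathcal W$ whose Hessian is at least the identity. So it has a unique feasible minimizer $\mathcal W$, characterized by (\ref{KKTW}). In the Taylor expansion at $\mathcal W$, the linear term vanishes along feasible directions. Thus every feasible $\mathcal V$ satisfies
\begin{equation}\label{Wstep}
2m_3\big(f_0(\mathcal X,\mathcal Y,\mathcal V)-f_0(\mathcal X,\mathcal Y,\mathcal W)\big)\ge m_3\sum_{k=1}^{m_3}\|V_k-W_k\|^2=\sum_{k=1}^{m_3}\|\tilde V_k-\tilde W_k\|^2 .
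\end{equation}

\section{The TCTF2R algorithm for the tensor completion problem}\label{Alg}
\subsection{Algorithmic description}\label{Desc}
The algorithm starts from arbitrary real tensors $\mathcal X^{(0)},\mathcal Y^{(0)},\mathcal W^{(0)}$. When the slice $k$ and the iteration $l$ are fixed, we abbreviate
$$
(X,Y,W)=(\tilde X_k^{(l)},\tilde Y_k^{(l)},\tilde W_k^{(l)}),\qquad
(X_+,Y_+,W_+)=(\tilde X_k^{(l+1)},\tilde Y_k^{(l+1)},\tilde W_k^{(l+1)}).
$$
The step-sizes $\alpha_{kl},\beta_{kl}$ of \cite{LYQX20} enter through the relaxation parameters
$$
a=a_{kl}=\frac{\alpha_{kl}}{L_1},\quad b=b_{kl}=\frac{\beta_{kl}}{L_2},\quad\text{where}\quad
L_1=\|H_{\rho_1}\|_2\|YY^*\|_2,\quad L_2=\|X_+^*H_{\rho_1}X_+\|_2 .
$$

\noindent\rule{\textwidth}{1pt}
\textbf{TCTF2R Algorithm} \cite{LYQX20}. For $l=0,1,2,\ldots$:
\begin{enumerate}
\item For each $k$, set $X_+=X-a\,H_{\rho_1}^{-1}\,\nabla_Xh(X,Y,W)\,(YY^*)^+$.
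\item For each $k$, set $Y_+=Y-b\,(X_+^*H_{\rho_1}X_+)^+\,\nabla_Yh(X_+,Y,W)$.
\item Let $\mathcal W^{(l+1)}$ minimize $f_0(\mathcal X^{(l+1)},\mathcal Y^{(l+1)},\mathcal W)$ subject to $P_\Omega(\mathcal W)=P_\Omega(\mathcal G)$.
\end{enumerate}
\noindent\rule{\textwidth}{1pt}
\medskip

As in \cite{LYQX20}, conjugate slices receive the same step-sizes, so all iterates are real tensors. Inner dimensions depending on $k$ are included by padding the factors with zeros, which the iteration preserves. The pseudocode in \cite{LYQX20} also lists a rank adjustment, but gives no rule for it, and the analysis there keeps the sizes fixed. We do the same. A run with finitely many adjustments is covered by starting after the last one.

To state the hypotheses of \cite[Theorem 4.15]{LYQX20}, let $\theta=1+4\rho_1$ and
\begin{equation}\label{Kappa}
\kappa_{kl1}=\min\left\{\frac{a}{\theta\|Y\|_2^2}-\frac{a^2L_1}{2\sigma(Y)^4},\ \frac{b}{\theta\|X_+\|_2^2}-\frac{b^2L_2}{2\sigma(X_+)^4}\right\}.
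\end{equation}
Here $Y$ and $X_+$ are nonzero, as the division by $L_1$ and $L_2$ already requires. Besides a standing assumption that the gradients in Steps 1 and 2 never vanish, the following are assumed for each $k$.
\begin{itemize}
\item[(A)] The function $f_k=h(X,Y,W)+\frac{\rho_2}{2}\|WK^\top\|^2+\frac\mu2\|W\|^2$ has a bounded level set $\{(X,Y,W):f_k(X,Y,W)\le f_k(\tilde X_k^{(0)},\tilde Y_k^{(0)},\tilde W_k^{(0)})\}$.
\item[(B)] There is $c_k>0$ with $\kappa_{kl1}/\kappa_{kl2}\ge c_k$ for all $l$. Here $\kappa_{kl2}=\max\{2,\,1+2L^2a^2/\sigma(Y)^4\}$, and $L$ is the largest value of the block Lipschitz constants $L_1,L_2$ on that level set.
\end{itemize}
The conclusion is that every subsequential limit of the iterates satisfies (\ref{KKTW}) and, in each slice, $(\nabla_Xh)U=0$ and $V^*\nabla_Yh=0$, where $U$ and $V$ are certain matrices of singular vectors of the limiting factors. The last two equations follow from (\ref{KKTXY}). Moreover, since $\kappa_{kl2}\ge2$, condition (B) implies
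\begin{equation}\label{Hyp}
\kappa_{kl1}\ge c>0\qquad\text{for all }k\text{ and }l,
\end{equation}
with $c=2\min_kc_k$. It therefore suffices to prove stationarity under (\ref{Hyp}) alone.

\subsection{Convergence of the algorithm}
Write $f^{(l)}=f_0(\mathcal X^{(l)},\mathcal Y^{(l)},\mathcal W^{(l)})$. Let $E_k^{(l)}$, $P_k^{(l)}$, $Q_k^{(l)}$, $\nabla_Xh_k^{(l)}$ and $\nabla_Yh_k^{(l)}$ be the residual, the projectors and the gradients at $(\tilde X_k^{(l)},\tilde Y_k^{(l)},\tilde W_k^{(l)})$.

\begin{proposition}\label{Descent}
Let $l\ge1$, and suppose that $a_{kl},b_{kl}\in[0,2]$ for all $k$. Then
\begin{equation}\label{Main}
\sum_{k=1}^{m_3}\Big(a_{kl}(2-a_{kl})\|E_k^{(l)}P_k^{(l)}\|^2+b_{kl}(2-b_{kl})\|Q_k^{(l+1)}E_k^{(l+1)}\|^2\Big)\le4m_3\big(f^{(l)}-f^{(l+1)}\big).
\end{equation}
\end{proposition}

\begin{proof}
Fix $k$, and write $E,P$ for $E_k^{(l)},P_k^{(l)}$ and $E_+,Q_+$ for $E_k^{(l+1)},Q_k^{(l+1)}$. Substituting (\ref{Grad}) into Steps 1 and 2 shows that the residuals after these steps are
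$$
E':=E(X_+,Y,W)=E-aEP,\qquad E'':=E(X_+,Y_+,W)=E'-bQ_+E' .
$$
By (\ref{Pyth}), $\|E\|^2-\|E''\|^2=a(2-a)\|EP\|^2+b(2-b)\|Q_+E'\|^2$. We insert this in (\ref{Square}) and add the decrease (\ref{Wstep}) of Step 3, which applies because $\mathcal W^{(l)}$ is feasible for $l\ge1$. This gives
\begin{equation}\label{Three}
\sum_{k=1}^{m_3}\Big(a(2-a)\|EP\|^2+b(2-b)\|Q_+E'\|^2+\|W_+-W\|^2\Big)\le2m_3\big(f^{(l)}-f^{(l+1)}\big).
\end{equation}
Finally, $E_+=E''-B^{-1}(W_+-W)$, so
$$
Q_+E_+=(1-b)Q_+E'-Q_+B^{-1}(W_+-W).
$$
The numbers $|1-b|$, $\|Q_+B^{-1}\|_2$ and $b(2-b)$ all lie in $[0,1]$. Hence
$$
b(2-b)\|Q_+E_+\|^2\le2\big(b(2-b)\|Q_+E'\|^2+\|W_+-W\|^2\big),
$$
and (\ref{Main}) follows from (\ref{Three}).
\end{proof}

By Subsection \ref{Desc}, the next theorem contains \cite[Theorem 4.15]{LYQX20}.

\begin{theorem}\label{ThMain}
Suppose that a run of the TCTF2R algorithm satisfies (\ref{Hyp}). Then the iterates are bounded, and
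\begin{equation}\label{Sum}
\sum_{l=2}^\infty\sum_{k=1}^{m_3}\Big(\|\nabla_Xh_k^{(l)}\|^2+\|\nabla_Yh_k^{(l)}\|^2\Big)\le\frac{2m_3\|H_{\rho_1}\|_2}{c}\,f^{(1)} .
\end{equation}
For each $k$, both $\nabla_Xh$ and $\nabla_Yh$ vanish at every accumulation point of $\{(\tilde X_k^{(l)},\tilde Y_k^{(l)},\tilde W_k^{(l)})\}$. Every accumulation point of $\{(\mathcal X^{(l)},\mathcal Y^{(l)},\mathcal W^{(l)})\}$ is a stationary point of (\ref{Problem}).
\end{theorem}

\begin{proof}
Both entries of the minimum in (\ref{Kappa}) are positive, so $a,b>0$. Since $\theta\ge1$ and $L_1\ge\|Y\|_2^2\ge\sigma(Y)^2$, the first entry is at most $a(2-a)/(2\|Y\|_2^2)$. Likewise, $L_2\ge\|X_+\|_2^2\ge\sigma(X_+)^2$, so the second is at most $b(2-b)/(2\|X_+\|_2^2)$. Thus
\begin{equation}\label{Steps}
2c\|Y\|_2^2\le a(2-a),\qquad2c\|X_+\|_2^2\le b(2-b).
\end{equation}
In particular, $a,b\in[0,2]$ and the factors are bounded. Proposition \ref{Descent} now applies. It gives $\frac\mu2\sum_k\|W_k^{(l)}\|^2\le f^{(l)}\le f^{(1)}$ for $l\ge1$, so $\{\mathcal W^{(l)}\}$ is bounded too. By (\ref{Grad}) and (\ref{Steps}),
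\begin{align*}
2c\,\|\nabla_Xh_k^{(l)}\|^2&\le\|H_{\rho_1}\|_2\;a(2-a)\,\|E_k^{(l)}P_k^{(l)}\|^2,\\
2c\,\|\nabla_Yh_k^{(l+1)}\|^2&\le\|H_{\rho_1}\|_2\;b(2-b)\,\|Q_k^{(l+1)}E_k^{(l+1)}\|^2 .
\end{align*}
Summing over $k$ and $l\ge1$, and using (\ref{Main}) and $f_0\ge0$, we obtain (\ref{Sum}).

The gradients therefore tend to zero along the whole sequence, and by continuity they vanish at every accumulation point. This is (\ref{KKTXY}). By Step 3, the equations (\ref{KKTW}) hold at every iterate with $l\ge1$, so they also hold at every accumulation point.
\end{proof}

This completes the proof of the main theorem. The rest of the section concerns its hypotheses.

\begin{remark}\label{Level}
It is essential that we did not use (A), because (A) never holds. For $t\neq0$ we have $f_k(tX,t^{-1}Y,W)=f_k(X,Y,W)$, and also $f_k(X,0,W)=f_k(0,0,W)$ for all $X$. So every nonempty level set of $f_k$ is unbounded. This invariance of factorized models is well known; see, e.g., \cite[Section 2.1]{ORU21}.

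In contrast, (\ref{Hyp}) can hold along an infinite run with nonzero gradients. Take $m_3=r=1$, observe all entries, and let $G=W^{(0)}={\bf u}{\bf v}^\top$ with real unit vectors ${\bf u},{\bf v}$ and $H{\bf u}=0$ (for the first-difference matrix, ${\bf u}$ is constant). Start from $X={\bf u}/2$ and $Y={\bf v}^\top/2$, and use $a=b=t:=1/(\theta\|H_{\rho_1}\|_2)\in(0,1)$. The iterates are $X=x{\bf u}$ and $Y=y{\bf v}^\top$, where
$$
x_+=x+t(1-xy)/y,\qquad y_+=y+t(1-x_+y)/x_+ .
$$
Each of these updates multiplies $1-xy$ by $1-t$. So $x$ and $y$ increase strictly while $xy<1$, and both stay in $[1/2,2]$. It follows that $\kappa_{kl1}\ge t/(8\theta)$.
\end{remark}

Condition (\ref{Hyp}) still depends on the iterates. Proposition \ref{Descent} also yields a result whose hypothesis can be enforced in advance, for instance by taking $a=b=1$. Here we prescribe $a$ and $b$ directly, so zero factors are allowed.

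\begin{theorem}\label{ThConst}
Suppose that $a_{kl},b_{kl}\in[\varepsilon,2-\varepsilon]$ for some $\varepsilon>0$ and all $k,l$. Then the following hold.
\begin{enumerate}
\item[(1)] Every accumulation point of $\{(\mathcal X^{(l)},\mathcal Y^{(l)},\mathcal W^{(l)})\}$ is a stationary point of (\ref{Problem}).
\item[(2)] The sequence $\{(\mathcal X^{(l)}*\mathcal Y^{(l)},\mathcal W^{(l)})\}$ is bounded, and each of its accumulation points equals $(\mathcal X_\star*\mathcal Y_\star,\mathcal W_\star)$ for some stationary point $(\mathcal X_\star,\mathcal Y_\star,\mathcal W_\star)$ of (\ref{Problem}).
\end{enumerate}
\end{theorem}

\begin{proof}
Summing (\ref{Main}) over $l$ gives $E_k^{(l)}P_k^{(l)}\to0$ and $Q_k^{(l)}E_k^{(l)}\to0$. The equations (\ref{KKTW}) involve only $\mathcal Z$ and $\mathcal W$, and they pass to the limit as before. So (1) follows from (\ref{Grad}).

For (2), the inequality $f^{(l)}\le f^{(1)}$ bounds both $\mathcal W^{(l)}$ and $\mathcal X^{(l)}*\mathcal Y^{(l)}-\mathcal W^{(l)}$. Take a convergent subsequence of the pairs, fix $k$, and put $Z=XY$ and $R=H_{\rho_1}Z-W=BE$. Since $RZ^*=B(EP)Z^*$ and $Z^*R=(BZ)^*(QE)$, the limits satisfy
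$$
R_\star Z_\star^*=0,\qquad Z_\star^*R_\star=0,\qquad{\rm rank}\,Z_\star\le r .
$$
Let $X_\star$ consist of an orthonormal basis of the column space of $Z_\star$, padded with zeros to $r$ columns, and let $Y_\star=X_\star^*Z_\star$. Then $X_\star Y_\star=Z_\star$, and the gradients $R_\star Y_\star^*=R_\star Z_\star^*X_\star$ and $X_\star^*R_\star$ vanish. Choosing conjugate bases for conjugate slices, and real bases for self-conjugate slices, makes $\mathcal X_\star$ and $\mathcal Y_\star$ real.
\end{proof}

\section{Conclusion}\label{Concl}
In terms of the residual $BXY-B^{-1}W$, the two factor updates of TCTF2R are relaxed orthogonal projections. This gave the inequality (\ref{Main}), and summing it proved the convergence theorem of Ling, Yu, Qi and Xu under weaker hypotheses, with an explicit bound on the sum of the squared gradients. The same inequality showed that, for relaxation parameters in a compact subinterval of $(0,2)$, every accumulation point of the recovered tensors comes from a stationary point, whether or not the factors remain bounded. Like the original theorem, these results concern accumulation points; they do not assert convergence of the whole sequence or global optimality.

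\begin{thebibliography}{99}

\bibitem{BT13} A. Beck and L. Tetruashvili, ``On the convergence of block coordinate descent type methods'', {\sl SIAM Journal on Optimization \bf 23} (2013), 2037--2060.

\bibitem{GS00} L. Grippo and M. Sciandrone, ``On the convergence of the block nonlinear Gauss--Seidel method under convex constraints'', {\sl Operations Research Letters \bf 26} (2000), 127--136.

\bibitem{KM11} M. E. Kilmer and C. D. Martin, ``Factorization strategies for third-order tensors'', {\sl Linear Algebra and its Applications \bf 435} (2011), 641--658.

\bibitem{LYQX20} C. Ling, G. Yu, L. Qi and Y. Xu, ``A parallelizable method for missing internet traffic tensor data'', arXiv:2005.09838 (2020).

\bibitem{LYQX21} C. Ling, G. Yu, L. Qi and Y. Xu, ``T-product factorization method for internet traffic data completion with spatio-temporal regularization'', {\sl Computational Optimization and Applications \bf 80} (2021), 883--913.

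\bibitem{ORU21} I. V. Oseledets, M. V. Rakhuba and A. Uschmajew, ``Local convergence of alternating low-rank optimization methods with overrelaxation'', arXiv:2111.14758 (2021).

\bibitem{T01} P. Tseng, ``Convergence of a block coordinate descent method for nondifferentiable minimization'', {\sl Journal of Optimization Theory and Applications \bf 109} (2001), 475--494.

\bibitem{WYZ12} Z. Wen, W. Yin and Y. Zhang, ``Solving a low-rank factorization model for matrix completion by a nonlinear successive over-relaxation algorithm'', {\sl Mathematical Programming Computation \bf 4} (2012), 333--361.

\bibitem{XHYS15} Y. Xu, R. Hao, W. Yin and Z. Su, ``Parallel matrix factorization for low-rank tensor completion'', {\sl Inverse Problems and Imaging \bf 9} (2015), 601--624; arXiv:1312.1254.

\bibitem{YZ22} Q. Yu and X. Zhang, ``Tensor factorization based method for low rank matrix completion and its application on tensor completion'', arXiv:2201.09197 (2022).

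\bibitem{YZH20} Q. Yu, X. Zhang and Z.-H. Huang, ``Multi-tubal rank of third order tensor and related low rank tensor completion problem'', arXiv:2012.05065 (2020).

\bibitem{ZLLZ18} P. Zhou, C. Lu, Z. Lin and C. Zhang, ``Tensor factorization for low-rank tensor completion'', {\sl IEEE Transactions on Image Processing \bf 27} (2018), 1152--1163.

\end{thebibliography}
\end{document}
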